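# Identifying periodic Hill-type feedback from one snapshot of a stochastic feedback loop with multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the law of a random periodic solution at a single time determines the feedback that produced it. We treat the single loop system of $n$ species with known decay rates and independent multiplicative noises of known intensities $\sigma_i>0$. The unknown feedback $f(t,x)$ is positive, bounded, and periodic and measurable in $t$. In $x$ it is Lipschitz and analytic, with a convergent power expansion at infinity. If $n\ge3$ and $\sigma_1\ne\sigma_2$, the joint law at one time determines $f$. For all $n\geq2$ and all positive intensities, the same holds among functions whose leading term at infinity does not depend on time, which include the periodic Goodwin and Othmer–Tyson functions. The period may be unknown, no small-gain or monotonicity condition is needed, and only the tail of the law is used. The conclusion fails for $n=1$ and fails without noise.

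## 1. Introduction

The theory of feedback loops usually starts from the feedback function and predicts the long-time behavior. For noisy loops, Marcondes de Freitas and Sontag [13] and Jiang and Lv [7] did this through small-gain theorems. Dong, Zhang and Zheng [3] carried the method over to time-periodic feedback. Their main application is the single loop system

$$
\begin{cases}
dx_1=(-\alpha_1x_1+f(t,x_n))\,dt+\sigma_1x_1\,dW^1_t,\\
dx_i=(x_{i-1}-\alpha_ix_i)\,dt+\sigma_ix_i\,dW^i_t,\qquad 2\le i\le n,
\end{cases}\tag{1.1}
$$

where $\alpha_i,\sigma_i>0$ and the $W^i$ are independent Brownian motions. For monotone $f$ of small gain, they prove that all pull-back trajectories converge to one random periodic solution $Y$.

We ask the converse question: *does the law of $Y(0)$ determine $f$?*

To see what is involved, consider the Goodwin loop with

$$f(t,x)=\frac{V}{K(t)+x^m},$$

where the threshold $K$ is an unknown periodic function. Many copies of the loop, say one in each cell of a population, follow the same $K$ with independent noises. All concentrations are measured once, at the same instant. Without noise, entrained copies would all give the same $n$ numbers. With noise the measurement is a probability distribution. If $f$ were known to be autonomous, it could be read from the stationary Fokker–Planck equation. In the periodic case that equation contains the time derivative of the density, which is not observed. Moreover, we want $f$ at all times, although only one time is observed.

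The identification results known to us use more data or a time-independent unknown. Isakov [6] recovers time-independent coefficients of parabolic equations from final data. Lavenant, Zhang, Kim and Schiebinger [10] recover a time-dependent gradient drift from the marginals at all times. Behme and Lindner [1] study when the law of an exponential functional determines one of its driving Lévy processes. In biology, Weinreb et al. [17] describe the ambiguities of inference from one snapshot, while Joly-Smith, Wang and Hilfinger [8] show that static correlations of reporters can detect feedback or upstream periodicity. We know of no published result that recovers a time-dependent feedback function in (1.1) from one marginal.

We prove that the answer is yes for the class **(H)** of Section 2. It consists of bounded positive periodic functions that are Lipschitz and analytic in $x$ and have a convergent power expansion at $x=\infty$. The constants $\alpha_i,\sigma_i$ are known, and we require one of the following:

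- $n\ge3$ and $\sigma_1\neq\sigma_2$;
- $n\geq2$, and the functions being compared have time-independent leading terms at infinity.

The proof uses the heavy tails created by multiplicative noise, a phenomenon going back to Kesten [9]. We rescale far into the tail in such a way that exactly one link of the loop survives. In this limit the problem becomes linear and autonomous. The leading difference of two feedback functions then acts as a control on the diffusion associated with Dufresne's exponential functional [2, 4]. Equality of the snapshots forces this control to leave no trace at the final time, and the continuous spectrum of the diffusion makes that impossible.

The last step is related to the lack of null controllability on a half-line found by Micu and Zuazua [14]. We also use the fixed-ray argument for translation-invariant cones, as in Furstenberg [5], and the elementary theory of commuting words [12].

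Section 2 gives the assumptions and the facts we need about the one-dimensional diffusion. Section 3 constructs the tail limit. Section 4 proves the main theorem. Section 5 contains applications and a counterexample for $n=1$.

*Convention.* We write $\eta(G)=\int G\,d\eta$, and kernels act on measures from the right. The constants $C,C_N$ may change from line to line. They never depend on the scaling parameter $R$ or on the initial point.

## 2. Preliminaries

The constants $n,\alpha_i,\sigma_i$ are fixed throughout. We use the following conditions.

**(H)** The function $f:\mathbb R\times\mathbb R_+\to(0,\infty)$ is measurable, bounded, and periodic in $t$. In $x$ it is Lipschitz, uniformly in $t$, and real analytic on $(0,\infty)$. There are $\varkappa,x_0,C>0$ such that

$$f(t,x)=\sum_{k\ge0}f_k(t)\,x^{-k\varkappa}\quad(x\ge x_0),\qquad |f_k(t)|\le C^{k+1}.$$

**(H₁)** There are constants $m\ge0$ and $V>0$ such that $x^mf(t,x)\to V$ as $x\to\infty$, uniformly in $t$.

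**(N)** $n\ge3$ and $\sigma_1\ne\sigma_2$.

The period and the constants in (H) and (H₁) may depend on $f$. Condition (H) implies that $\partial_xf\to0$ as $x\to\infty$, uniformly in $t$. Let $P^f_{s,t}$ be the transition kernel of (1.1) on $\mathbb R^n_+$.

**Definition 2.1.** A *snapshot* of $f$ is a probability measure $\nu$ on $\mathbb R^n_+$ such that $\nu P^f_{0,T}=\nu$ for some period $T>0$ of $f$.

**Proposition 2.2.** *Assume (H). Then $f$ has a snapshot, and every snapshot is concentrated on $(0,\infty)^n$. If $Y$ is an adapted random periodic solution whose period is a period of $f$, then the law of $Y(0)$ is a snapshot.*

**Proof.** Since $f$ is bounded, the equations for the means show that $\mathbb E|x(t)|$ is bounded for each deterministic initial point. The kernel $P^f_{0,T}$ is Feller, so the Krylov–Bogolyubov theorem gives a snapshot. Since $f>0$, all coordinates are positive at positive times. Finally, $Y(0)$ is independent of the future noise, and $Y(T,\omega)=Y(0,\theta_T\omega)$ has the law of $Y(0)$, where $\theta$ is the Wiener shift. ∎

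The solution constructed in [3] is adapted, so its law at time zero is a snapshot.

We now introduce the diffusion that will describe the surviving link. Fix $c>0$ and $a\in\mathbb R$. Let $B$ be a Brownian motion with variance $2/c$ per unit time and drift $-a/c$. The process

$$\rho_t=e^{B_t}\Big(\rho+\int_0^te^{-B_s}ds\Big)\tag{2.1}$$

on $[0,\infty)$ has a semigroup $Q_t$ with generator

$$\mathcal A=\partial_\rho+\frac1c\big(\rho^2\partial_\rho^2+(1-a)\rho\,\partial_\rho\big)=\frac1{c\,\pi}\,\partial_\rho\,\rho^2\pi\,\partial_\rho,\qquad \pi(\rho)=\rho^{-1-a}e^{-c/\rho}.\tag{2.2}$$

Let $G\in C_c^\infty[0,\infty)$. Differentiation in (2.1) shows that $Q_tG$ is smooth on $[0,\infty)$. It and all its derivatives decay faster than every power of $\rho$, locally uniformly in $t$. Also $\partial_tQ_tG=Q_t\mathcal AG=\mathcal AQ_tG$.

A function is of *Frobenius type* if, for large $\rho$, it is a finite sum of terms $\rho^\gamma(\log\rho)^e\phi(1/\rho)$, with $\gamma\in\mathbb C$, $e\in\{0,1\}$ and $\phi$ analytic at $0$. Using the principal square root, put

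$$\gamma_\pm(\lambda)=a/2\pm\sqrt{a^2/4+c\lambda}.$$

The next lemma is classical; see [2, 18].

**Lemma 2.3.**

*(i) The operator $\mathcal A$ is nonpositive and essentially self-adjoint on $C_c^\infty(0,\infty)\subset L^2(\pi)$. On these functions $Q_t=e^{t\mathcal A}$. The operator has finitely many eigenvalues.*

*(ii) For each $\lambda\in\mathbb C$, the equation $\mathcal Ag=\lambda g$ has a solution $g_\lambda\in C^\infty[0,\infty)$ with $g_\lambda(0)=1$. It has a second solution $g_\lambda^*$ with $\rho^2\pi g_\lambda^*\to0$ and $\rho^2\pi (g^*_\lambda)'\to-c$ as $\rho\to0$.*

*(iii) The function $g_\lambda$ is of Frobenius type and is $O(\rho^{\operatorname{Re}\gamma_+}\log\rho)$ at infinity. If $\lambda\notin\mathbb R$, then $\rho^{-\gamma_+}g_\lambda$ has a nonzero limit there.*

**Proof.** With $r=\log\rho$, the operator $-c\mathcal A$ is unitarily equivalent to the Morse operator

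$$-\partial_r^2+\tfrac14(ce^{-r}-a)^2-\tfrac c2e^{-r}$$

on $L^2(\mathbb R)$. Its potential is smooth and bounded below, so it is essentially self-adjoint [16, Theorem X.28]. Nonpositivity follows from (2.2). The function $Q_tG$ lies in the maximal domain and solves the evolution equation in $L^2(\pi)$, so it equals $e^{t\mathcal A}G$.

For $\gamma=\gamma_\pm$, the substitution $g=\rho^\gamma v(c/\rho)$ gives Kummer's equation with parameters $(-\gamma,\,1+a-2\gamma)$. We use its standard solutions and their termwise differentiable expansions [15, §§13.2, 13.7]. Tricomi's solution gives $g_\lambda$. A second solution gives $g^*_\lambda=e^{c/\rho}\rho^{1+a}(1+O(\rho))$. This proves (ii).

The point $\rho=\infty$ is regular singular with exponents $\gamma_\pm$. This gives the first two assertions of (iii). If $\lambda\notin\mathbb R$ and the coefficient of $\rho^{\gamma_+}$ vanished, then $g_\lambda$ would belong to $L^2(\pi)$. This contradicts self-adjointness.

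Finally, square integrability at infinity forces an eigenfunction to be a multiple of

$$\rho^{\gamma_-}\,{}_1F_1(-\gamma_-;1+a-2\gamma_-;c/\rho),\qquad \gamma_-<a/2.$$

This function grows like $g_\lambda^*$ at zero unless $\gamma_-$ is a nonnegative integer. Only finitely many values remain. ∎

**Lemma 2.4.** *Let $q\neq0$ be a positive measure on $[0,\infty)$ that integrates $(1+\rho)^{-L}$ for some $L$. Suppose that $qQ_T=e^{\lambda T}q$ for some $T>0$ and $\lambda\in\mathbb R$. Then $q$ is a positive multiple of $g_\lambda\pi\,d\rho$, and $qQ_t=e^{\lambda t}q$ for all $t\geq0$.*

**Proof.** The measures $q_t=e^{-\lambda t}qQ_t$ are $T$-periodic. Let $q^{(k)}$ be their Fourier coefficients, let $\omega_0$ be the fundamental angular frequency, and put $\lambda_k=\lambda+ik\omega_0$. Then $|q^{(k)}|\le q^{(0)}$, and

$$q^{(k)}\big((\mathcal A-\lambda_k)G\big)=0,\qquad G\in C_c^\infty[0,\infty).$$

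Consequently $q^{(k)}=A_0\delta_0+(A_1g_{\lambda_k}+A_2g^*_{\lambda_k})\pi\,d\rho$. Green's formula gives

$$A_0\big(G'(0)-\lambda_kG(0)\big)-A_2G(0)=0$$

for all $G$. Hence $A_0=A_2=0$.

For $k\ne0$ we have $\operatorname{Re}\gamma_+(\lambda_k)>\operatorname{Re}\gamma_+(\lambda)$. Lemma 2.3(iii) and the bound $|q^{(k)}|\le q^{(0)}$ then force $A_1=0$. Since $q_t(G)$ is continuous in $t$, we conclude that $q_t=q^{(0)}$ for all $t$. ∎

## 3. Rescaling and asymptotic behavior

Let $f$ satisfy (H), and let $\nu$ be a snapshot with period $T$. For $R\ge1$ we write $x_i=R_i\xi_i$. We use two scalings. In each, $j$ is the index of the only species whose input survives as $R\to\infty$, and $\zeta$ is that input.

**Case I: (N) holds.** Put

$$j=2,\qquad R_1=R,\quad R_i=R^{i-1}\ (i\ge2),\qquad \zeta(\xi)=\xi_1,\qquad M=1.$$

**Case II: $n\geq2$ and $f$ satisfies (H₁).** Put

$$j=1,\qquad R_n=R^{\frac{n-1}{m+1}},\quad R_i=R^{i-n}R_n,\qquad \zeta(\xi)=V\xi_n^{-m},\qquad M=\max(1,m).$$

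Here $R_1=R_n^{-m}$.

In both cases $j\ne n$. Moreover $R_1/R_i=1$ for $i\le j$, and $R_1/R_i\to0$ for $i>j$. Define

$$E=\{\xi:\ \xi_j\ge0,\ \xi_i>0\text{ for }i\ne j\},\qquad S(\xi)=\sum_i\xi_i+\sum_{i\ne j}\xi_i^{-M}.$$

Then $S\ge1$, and the sublevel sets of $S$ are compact in $E$. A function on $E$ is *rapidly decreasing* if it is $O(S^{-N})$ for every $N$.

We also need feedback functions other than $f$, on a fixed interval $[0,\tau]$. Call $h\ge0$ *admissible* if it is bounded, measurable, and Lipschitz in $x$ uniformly in $t$. In Case II we also require that $x^mh(t,x)$ converge, uniformly in $t$, to a constant $V'\ge0$. With feedback $h$, the rescaled process $\xi^R$ solves

$$d\xi_i=(b_i-\alpha_i\xi_i)\,dt+\sigma_i\xi_i\,dW^i,\qquad b_1=\frac{h(t,R_n\xi_n)}{R_1},\quad b_i=\frac{R_{i-1}}{R_i}\,\xi_{i-1}\ \ (i\geq 2).\tag{3.1}$$

These coefficients satisfy

$$0\le b_i\le CS\quad\text{for all }i,\qquad b_i\le CR^{-1}(1+|\xi|)\quad\text{for }i\ne j.\tag{3.2}$$

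The *limit system* is (3.1) with $b_j=\zeta$ and $b_i=0$ for $i\neq j$. We denote its solution by $\xi^\infty$ and its semigroup by $P_t$. It also satisfies $0\le b_i\le CS$.

The first lemma prevents the rescaled mass from escaping.

**Lemma 3.1.** *There are constants $L,S_1,C$ with the following property. Let $\eta$ be a positive measure on $E$ with $\eta(S^{-L})<\infty$. Suppose that $\eta$ is invariant under the transition kernel over $[0,T]$, either of (3.1) with $h=f$ or of the limit system. Then*

$$\eta(S^{-L})\le C\,\eta(S\le S_1).$$

**Proof.** Let $\mathcal L$ be the generator. Since $\partial_iS\le1$ and $0\le b_i\le CS$, we have $\mathcal LS\le C_1S$. Also

$$\sum_i|\xi_i\partial_iS|\ge S-n(M+1)\ge S/2\qquad\text{if }S\ge S_0:=2n(M+1).$$

Now

$$\mathcal LS^{-L}=S^{-L}\Big[\frac{L(L+1)}2\sum_i\sigma_i^2\Big(\frac{\xi_i\partial_iS}{S}\Big)^2-L\,\frac{\mathcal LS}{S}\Big].$$

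For large $L$, this gives $\mathcal LS^{-L}\ge S^{-L}-C\mathbf 1_{\{S\le S_0\}}$. The functions $\xi_i\partial_iS^{-L}$ are bounded, so Itô's formula yields

$$S(\xi_0)^{-L}\le e^{-T}\,\mathbb E S(\xi_T)^{-L}+C\int_0^T\mathbb P(S(\xi_t)\le S_0)\,dt.$$

The process $e^{-C_1t}S(\xi_t)$ is a supermartingale. With $S_1=2S_0e^{C_1T}$, Markov's inequality therefore gives

$$\mathbb P(S(\xi_t)\le S_0)\le2\,\mathbb P(S(\xi_T)\le S_1).$$

Integrating against $\eta$, we obtain $(1-e^{-T})\,\eta(S^{-L})\le 2CT\,\eta(S\le S_1)$. ∎

We say that functions $H_R$ on $E$ converge *regularly* to $H$ if

$$|H_R|\le C_N(S^{-N}+R^{-N})\quad\text{for every }N,\tag{3.3}$$

and $H_R(\xi')\to H(\xi)$ whenever $R\to\infty$ and $\xi'\to\xi\in E$. In that case the convergence is locally uniform, and $H$ is continuous and rapidly decreasing.

**Lemma 3.2.** *Let $h$ be admissible. In Case II, replace $V$ by $V'$ in the limit system.*

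*(i) If the initial points converge in $E$, then $\xi^R\to\xi^\infty$ uniformly on $[0,\tau]$, almost surely.*

*(ii) For compact $K\subset E$, $t\le\tau$ and every $N$,*

$$\mathbb P_\xi(\xi^R_t\in K)\le C_N\big(S(\xi)^{-N}+R^{-N}\big).$$

*In particular, $\mathbb E_\xi G(\xi_t^R)$ converges regularly to $P_tG$ for each $G\in C_c(E)$.*

**Proof.** Put

$$Z_i(t)=\sigma_iW^i_t-(\alpha_i+\sigma_i^2/2)\,t,\qquad \Theta=\max_i\sup_{s,t\in[0,\tau]}e^{Z_i(t)-Z_i(s)}.$$

All moments of $\Theta$ are finite. For $s\leq t$,

$$\xi_i(t)=e^{Z_i(t)-Z_i(s)}\xi_i(s)+\int_s^te^{Z_i(t)-Z_i(u)}b_i\,du\ \ge\ \xi_i(s)/\Theta.\tag{3.4}$$

(i) Fix the noise path. By (3.4), $\xi_n^R$ is bounded below, so $b_1$ is bounded. All coordinates are then bounded, by induction on $i$. By (3.2), the coordinates with $i\ne j$ converge. Hence $b_j\to\zeta(\xi^\infty)$ uniformly, and the remaining coordinate converges too.

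(ii) On the event $\xi^R_t\in K$, (3.4) gives $|\xi^R_s|\le C\Theta$ for $s\le t$. For $i\ne j$, it follows from (3.2) that

$$C^{-1}\le\xi_i^R(t)\le\Theta\,\xi_i+C\Theta^2R^{-1}.$$

Thus either $\Theta^2\ge R/C$, or $\xi_i^{-1}\le C\Theta$ for all $i\ne j$. In the second case $S(\xi)\le C\Theta^M$. Markov's inequality proves (ii). ∎

Let $\nu_R$ be the image of $\nu$ under $x\mapsto\xi$, and put $\eta_R=\nu_R/\nu_R(S^{-L})$. Each $R_i$ is a power of $R$, so for some $N_0$,

$$\nu_R(S^{-L})\ge C^{-1}R^{-N_0}.\tag{3.5}$$

**Lemma 3.3.** *There are a sequence $R\to\infty$ and a nonzero Radon measure $\eta$ on $E$, with $\eta(S^{-L})\le1$, such that $\eta_R(H_R)\to\eta(H)$ whenever $H_R\to H$ regularly. Moreover $\eta P_T=\eta$.*

**Proof.** Since $\eta_R(S^{-L})=1$, a subsequence converges vaguely. Its limit $\eta$ charges the compact set $\{S\le S_1\}$, by Lemma 3.1. Take $N>\max(L,N_0)$. By (3.3) and (3.5), the integral of $|H_R|$ against $\eta_R$ over $\{S>k\}$ is at most $C(k^{L-N}+R^{N_0-N})$. Together with locally uniform convergence, this proves the first assertion. Invariance follows by applying it to $\mathbb E_\xi G(\xi^R_T)-G(\xi)$ with $h=f$. ∎

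To describe the limit system, use the coordinates

$$y=(\log\xi_i)_{i\ne j}\in\mathbb R^{n-1},\qquad \rho=\xi_j/\zeta(\xi)\in[0,\infty).$$

The function $\zeta$ is a constant multiple of $e^{p\cdot y}$, where $p=e_1$ in Case I and $p=-me_n$ in Case II. By (3.4), $y_i(t)=y_i+Z_i(t)$, and $\rho_t$ is given by (2.1) with $B=Z_j-\sum_{i\ne j}p_iZ_i$. The corresponding constant $c$ is

$$c=\frac{2}{\sigma_1^2+\sigma_2^2}\ \text{ in Case I},\qquad c=\frac2{\sigma_1^2+m^2\sigma_n^2}\ \text{ in Case II}.$$

In particular, $P_t$ commutes with the translations $(y,\rho)\mapsto(y+v,\rho)$.

For $z\in\mathbb R^{n-1}$, put $\widehat G_z(\rho)=\int e^{-z\cdot y}G(y,\rho)\,dy$. Define $\psi$ by $\mathbb Ee^{z\cdot(y_t-y_0)}=e^{\psi(z)t}$. The Cameron–Martin formula gives

$$\widehat{(P_tG)}_z=e^{\psi(z)t}\,Q^z_t\widehat G_z.\tag{3.6}$$

Here $Q^z$ is the semigroup of Section 2 with the above $c$ and with

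$$a=a_z=a_0+c\sum_{i\ne j}p_i\sigma_i^2z_i,\qquad a_0=-c\,\mathbb EB_1.\tag{3.7}$$

We write $\pi_z$ for its weight.

**Lemma 3.4.** *Let $\mathcal G$ be a translation-invariant linear space of continuous rapidly decreasing functions. Suppose that the measure $\eta$ of Lemma 3.3 annihilates $\mathcal G$. Then $\mathcal G$ is also annihilated by a positive measure*

$$\eta^*=e^{-z\cdot y}\,g(\rho)\,\pi_z(\rho)\,dy\,d\rho,$$

*where $z\in\mathbb R^{n-1}$ and $g$ is one of the functions $g_\lambda$ for $a=a_z$. Moreover $\eta^*(S^{-L})<\infty$, and $\eta^*P_t=\eta^*$ for all $t\ge0$.*

**Proof.** Let $\mathcal M$ be the convex cone of positive measures $\mu$ that annihilate $\mathcal G$ and satisfy $\mu(S^{-L})<\infty$ and $\mu P_T=\mu$. It contains $\eta$. A translation changes $S$ by at most a constant factor, so translations preserve $\mathcal M$.

On the base $\{\mu\in\mathcal M:\mu(S^{-L-1})=1\}$, Lemma 3.1 bounds $\mu(S^{-L})$ uniformly. Integrals of continuous functions of size $O(S^{-L-1})$ therefore pass to vague limits. This applies to $S^{-L-1}$ and its translates, to $\mathcal G$, and to $P_TG-G$ for $G\in C_c(E)$. Hence the base is compact and convex, and each translation followed by normalization maps it continuously into itself.

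By the Schauder–Tychonoff theorem, any given translation has an eigenvector in $\mathcal M$. The eigenvectors with that eigenvalue form a convex subcone with compact base. This subcone is invariant under all translations, since they commute. Repeat the argument along an enumeration of $\mathbb Q^{n-1}$ and intersect the nested bases. We obtain a common eigenvector $\eta^*$ of all rational translations, and by continuity of all translations.

The eigenvalue is a continuous positive character of $\mathbb R^{n-1}$. Thus $\eta^*=e^{-z\cdot y}dy\otimes q$, where $q$ integrates $(1+\rho)^{-L}$. By (3.6), $qQ^z_T=e^{-\psi(z)T}q$. Lemma 2.4 and (3.6) finish the proof, after multiplying $\eta^*$ by a constant. ∎

## 4. Main results

We first solve the linear problem to which the theorem will be reduced. The notation is that of Section 2.

**Lemma 4.1.** *Let $u=\rho^\beta u_0(\rho)$ be of Frobenius type, where $u_0\in C^\infty[0,\infty)$, $u_0(0)\ne0$ and $\beta\notin\{0,1,2,\dots\}$. If $k\in L^1[0,\tau]$ and*

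$$\int_0^\tau k(t)\int_0^\infty u\,(Q_tG)\,\pi\,d\rho\,dt=0\qquad\text{for all }G\in C_c^\infty(0,\infty),\tag{4.1}$$

*then $k=0$ almost everywhere.*

**Proof.** The operator $(\mathcal A-\gamma(\gamma-a)/c)^2$ maps a Frobenius term of exponent $\gamma$ to a sum of terms of exponent $\gamma-1$. It does not raise the exponent of any other term. Hence there is a nonzero polynomial $\mathfrak p$ such that $u_1=\mathfrak p(\mathcal A)u$ is square integrable against $\pi$ at infinity. At zero, $u_1$ has at most a power singularity. So $u_1\in L^2(\pi)$.

Replace $G$ in (4.1) by $\mathfrak p(\mathcal A)G$ and integrate by parts. The boundary terms vanish, at zero because of the factor $e^{-c/\rho}$ and at infinity because of the decay of $Q_tG$. Thus (4.1) holds with $u_1$ in place of $u$. By Lemma 2.3(i),

$$\widehat k(\mathcal A)u_1=0,\qquad \widehat k(\lambda)=\int_0^\tau k(t)e^{\lambda t}dt.$$

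Suppose that $k\ne0$. The entire function $\widehat k$ then has countably many zeros, so the spectral measure of $u_1$ is purely atomic. Since $\mathcal A$ has finitely many eigenvalues, $u_1$ is a finite sum of eigenfunctions. Therefore $\mathfrak p_1(\mathcal A)u=0$ on $(0,\infty)$ for some monic polynomial $\mathfrak p_1$, say of degree $N$. But (2.2) gives

$$\mathfrak p_1(\mathcal A)u=\beta(\beta-1)\cdots(\beta-N+1)\,u_0(0)\,\rho^{\beta-N}\big(1+O(\rho)\big),\qquad\rho\to0.$$

The leading coefficient is nonzero, which is a contradiction. ∎

We return to the setting of Section 3 and compare two feedback functions.

**Lemma 4.2.** *Let $h,\tilde h$ be admissible, both with $V'=V$ in Case II, and suppose that $\partial_x\tilde h\to0$ uniformly as $x\to\infty$. Suppose that for some $l\ge0$ and bounded $w$,*

$$x^l\big(h(t,x)-\tilde h(t,x)\big)\to w(t)\quad(x\to\infty),\qquad\text{uniformly in }t\in[0,\tau].\tag{4.2}$$

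*Let $\xi^R,\tilde\xi^R$ be the two rescaled processes, and let $G\in C_c^\infty(E)$. Then*

$$H_R(\xi)=R_1R_n^l\,\mathbb E_\xi\big[G(\xi^R_\tau)-G(\tilde\xi^R_\tau)\big]$$

*converges regularly to*

$$H[G]=\int_0^\tau w(s)\,P_s\big(\xi_n^{-l}\,\partial_{\xi_1}P_{\tau-s}G\big)\,ds.\tag{4.3}$$

**Proof.** Run the unscaled solutions $x,\tilde x$ from the same point with the same noise, and put $\Delta=R_n^l(x-\tilde x)$. Then

$$
\begin{aligned}
d\Delta_1&=(-\alpha_1\Delta_1+D_R\Delta_n+F_R)\,dt+\sigma_1\Delta_1\,dW^1,\\
d\Delta_i&=(\Delta_{i-1}-\alpha_i\Delta_i)\,dt+\sigma_i\Delta_i\,dW^i,\qquad i\geq2,
\end{aligned}
$$

with $\Delta(0)=0$. Here $F_R=R_n^l(h-\tilde h)(t,x_n)$, and $D_R$ is a difference quotient of $\tilde h$, bounded by its Lipschitz constant.

By (4.2) and (3.4), $|F_R|\le C\min(\Theta^l\xi_n^{-l},R_n^l)$. Itô's formula and Gronwall's inequality give

$$\|\Delta(\tau)\|_{L^2}\le C\min\big(S(\xi)^l,R_n^l\big).$$

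We have $R_1R_n^l(\xi_i^R-\tilde\xi_i^R)=(R_1/R_i)\Delta_i$ and $R_1/R_i\le1$. The difference in $H_R$ vanishes unless one of the endpoints lies in the support of $G$. The Cauchy–Schwarz inequality and Lemma 3.2(ii) therefore prove (3.3).

Now let $R\to\infty$ while the initial points converge in $E$. Both $x_n$ and $\tilde x_n$ tend to infinity uniformly on $[0,\tau]$, so $D_R\to0$. Also $F_R\to F:=w(t)\xi_n^\infty(t)^{-l}$. Let $\Delta^\infty$ solve the above system with $(D_R,F_R)$ replaced by $(0,F)$. The difference $\Delta-\Delta^\infty$ solves the system with forcing $D_R\Delta_n^\infty+F_R-F$ in place of $F_R$. This forcing tends to zero in $L^2(dt\otimes\mathbb P)$ by dominated convergence. Hence $\Delta(\tau)\to\Delta^\infty(\tau)$ in $L^2$, and

$$H_R\to\mathbb E\sum_{i\le j}\partial_iG(\xi^\infty_\tau)\,\Delta_i^\infty(\tau).$$

Let $\Phi(t,s)$ be the fundamental matrix of (1.1) with $f=0$. Then $\Delta_i^\infty(\tau)=\int_0^\tau\Phi_{i1}(\tau,s)F(s)\,ds$. In the limit system, $\partial\xi_i^\infty(\tau)/\partial\xi_1^\infty(s)$ equals $\Phi_{i1}(\tau,s)$ for $i\le j$ and vanishes for $i>j$. Conditioning at time $s$ gives (4.3). ∎

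**Theorem 4.3.** *Let $f$ and $\tilde f$ satisfy (H), with possibly different periods. Assume one of the following:*

*(I) condition (N) holds;*

*(II) $n\ge2$, and both $f$ and $\tilde f$ satisfy (H₁), with possibly different constants.*

*Let $\nu$ and $\tilde\nu$ be snapshots of $f$ and $\tilde f$. If $\nu$ and $\tilde\nu$ agree on $\{x_n>r\}$ for some $r>0$, then $f(t,\cdot)=\tilde f(t,\cdot)$ for almost every $t\in\mathbb R$.*

**Proof.** Let $T,\tilde T$ be the periods belonging to the snapshots. Put $\Pi=P^f_{0,T}$, $\tilde\Pi=P^{\tilde f}_{0,\tilde T}$ and $\tau=T+\tilde T$. We use the scaling of Case I or Case II respectively, and the measure $\eta$ of Lemma 3.3. In Case II, after exchanging the two functions if necessary, we may assume that $x^m\tilde f\to V'\in[0,V]$. Thus $\tilde f$ is admissible.

Put $\delta=\nu-\tilde\nu$. Invariance of the snapshots gives

$$\nu\tilde\Pi-\nu=-\delta(I-\tilde\Pi),\qquad \nu\Pi\tilde\Pi-\nu\tilde\Pi\Pi=-\delta(I-\tilde\Pi)(I-\Pi).\tag{4.4}$$

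The finite signed measure $\delta$ is concentrated on $\{x_n\le r\}$, where $S(\xi)\ge(R_n/r)^M$. Its rescaled image $\delta_R$ therefore satisfies

$$\delta_R(H_R)=O(R^{-N})\quad\text{for every }N,\tag{4.5}$$

whenever $H_R$ satisfies (3.3).

*Step 1: in Case II, $V'=V$.* Let $P'_t$ be the limit semigroup with $V'$ in place of $V$. Under $P'$, the coordinate $y$ evolves as before, and

$$\rho_t=e^{B_t}\Big(\rho+\frac{V'}V\int_0^te^{-B_s}ds\Big).$$

In particular $P'$ commutes with translations. By Lemmas 3.2 and 3.3, together with (3.5), (4.4) and (4.5), the measure $\eta$ annihilates $P'_{\tilde T}G-G$ for every $G\in C_c(E)$. Lemma 3.4 gives a measure $\eta^*$ with

$$\eta^*(P'_{\tilde T}G)=\eta^*(G)=\eta^*(P_{\tilde T}G).$$

Take $G=\chi(y)(1-\rho)^+$, where $\chi\geq0$ is continuous, compactly supported and nonzero. Then $\eta^*(G)>0$. If $V'<V$, we have $P'_{\tilde T}G\ge P_{\tilde T}G$, with strict inequality wherever $P_{\tilde T}G>0$. This is a contradiction.

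*Step 2: a linear identity.* Let $\mathsf F$ be the restriction of $f$ to the time interval $[0,T)$, and $\tilde{\mathsf F}$ that of $\tilde f$ to $[0,\tilde T)$. Define $h=\mathsf F\tilde{\mathsf F}$ and $\tilde h=\tilde{\mathsf F}\mathsf F$ by concatenation in time. By Step 1 both are admissible. Their kernels over $[0,\tau]$ are $\Pi\tilde\Pi$ and $\tilde\Pi\Pi$. We claim that $h(t,\cdot)=\tilde h(t,\cdot)$ for almost every $t$.

Suppose not. By (H), the difference $h-\tilde h$ has a convergent expansion at infinity, with exponents in a discrete subset of $[0,\infty)$. By analyticity, some coefficient is nonzero on a set of positive measure. Let $l$ be the least exponent with this property, and let $w$ be its coefficient. After a modification on a null set of times, (4.2) holds. In Case II, Step 1 gives $l>m$.

For the family $H_R$ of Lemma 4.2, the second identity in (4.4), together with Lemma 3.2, (4.5) and (3.5), shows that $\eta_R(H_R)\to0$. Hence $\eta(H[G])=0$ for every $G\in C_c^\infty(E)$.

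Translations commute with $P_t$ and multiply the vector field $\xi_n^{-l}\partial_{\xi_1}$ by constants. The functions $H[G]$ therefore form a translation-invariant space, and Lemma 3.4 applies to it. Since $\eta^*P_s=\eta^*$, we obtain

$$\int_0^\tau w(s)\,\eta^*\big(\xi_n^{-l}\,\partial_{\xi_1}P_{\tau-s}G\big)\,ds=0,\qquad \eta^*=e^{-z\cdot y}g\,\pi_z\,dy\,d\rho.\tag{4.6}$$

*Step 3: reduction to Lemma 4.1.* Let $U=P_{\tau-s}G$. This function and its derivatives decay faster than every exponential in $|y|$ and every power of $\rho$. We may therefore integrate by parts to get

$$\eta^*\big(\xi_n^{-l}\partial_{\xi_1}U\big)=\int_0^\infty u\,\widehat U_{z'}\,\pi_{z'}\,d\rho,\tag{4.7}$$

with $z'$ and $u$ as follows.

In Case I, $\partial_{\xi_1}=e^{-y_1}(\partial_{y_1}-\rho\,\partial_\rho)$ and $z'=z+e_1+le_n$. By (3.7), $\pi_z/\pi_{z'}=\rho^{c\sigma_1^2}$. Hence

$$u=\frac{z_1'\,g\pi_z+(\rho g\pi_z)'}{\pi_{z'}}=\rho^\beta\Big[\big(c+(z_1'-a_z)\rho\big)g+\rho^2g'\Big],\qquad \beta=\frac{\sigma_1^2-\sigma_2^2}{\sigma_1^2+\sigma_2^2}.$$

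By (N), we have $0<|\beta|<1$.

In Case II, $\partial_{\xi_1}=V^{-1}e^{my_n}\partial_\rho$ and $z'=z+(l-m)e_n$. Hence

$$u=-\frac{(g\pi_z)'}{V\pi_{z'}}=-\frac{\rho^\beta}V\Big[\big(c-(1+a_z)\rho\big)g+\rho^2g'\Big],\qquad\beta=-2-cm\sigma_n^2(l-m)\le-2.$$

In both cases the bracket is smooth on $[0,\infty)$ and equals $c$ at zero. By Lemma 2.3, $u$ satisfies the hypotheses of Lemma 4.1.

Every function in $C_c^\infty(0,\infty)$ has the form $\widehat G_{z'}$. So (3.6), (4.6) and (4.7) give (4.1) for the semigroup $Q^{z'}$, with $k(t)=w(\tau-t)e^{\psi(z')t}$. Lemma 4.1 yields $w=0$ almost everywhere. This contradiction proves the claim.

*Step 4: conclusion.* We have shown that $\mathsf F\tilde{\mathsf F}=\tilde{\mathsf F}\mathsf F$ almost everywhere. It follows that $\mathsf F^k\tilde{\mathsf F}^k=\tilde{\mathsf F}^k\mathsf F^k$ for every $k$. Comparing initial segments gives $f=\tilde f$ for almost every $t\ge0$. For almost every $t<0$ and large $k$, suppressing $x$, we then have

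$$f(t)=\tilde f(t+kT)=\tilde f(t+kT+k\tilde T)=f(t+k\tilde T)=\tilde f(t).\qquad∎$$

A snapshot also determines the phase at which it was taken.

**Corollary 4.4.** *Let $f$ satisfy (H). Assume either (N), or $n\geq2$ and (H₁). Let $\nu$ be a snapshot, and put $\nu_t=\nu P^f_{0,t}$. If $\nu_s=\nu_t$, then $f(\cdot+s,\cdot)=f(\cdot+t,\cdot)$ almost everywhere. In particular, if $f$ is continuous with minimal period $T_0>0$, the laws $\nu_t$, $0\le t<T_0$, are pairwise distinct.*

**Proof.** The measure $\nu_t$ is a snapshot of $f(\cdot+t,\cdot)$. Apply Theorem 4.3. ∎

## 5. Examples

**Example 5.1 (Goodwin and Othmer–Tyson systems).** Consider

$$f(t,x)=\frac{V}{K(t)+x^m}\qquad\text{or}\qquad f(t,x)=\frac{k_0(1+x^m)}{K(t)+x^m}.$$

Here $V,k_0>0$, $m\geq1$, and $K$ is measurable, periodic, bounded and bounded away from zero. Both functions satisfy (H) with $\varkappa=m$. They satisfy (H₁) with leading terms $Vx^{-m}$ and $k_0$ respectively.

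By Theorem 4.3(II), for every $n\ge2$ and all positive $\alpha_i,\sigma_i$, one snapshot determines $f$ among all functions satisfying (H) and (H₁). For the Goodwin loop it thus determines $V$, the Hill exponent $m$, and the waveform $K$ almost everywhere. This covers both single loop families of [3] for $n\geq2$, at any gain.

**Example 5.2 (periodic production rates).** Assume (N), and let $v$ be positive, bounded, measurable and periodic. Theorem 4.3(I) applies to

$$f=\frac{v(t)}{K+x^m},\qquad f=v(t)+\frac V{K+x^m},\qquad f=v(t),$$

where $K,V>0$ and $m\geq1$. The last choice is the open loop. Its random periodic solution is the input-to-state characteristic $\mathcal K(ve_1)$ of [3]. Thus the map $v\mapsto\operatorname{Law}\big(\mathcal K(ve_1)(0)\big)$ is injective on such inputs, up to null sets.

Noise is essential here. If all $\sigma_i$ vanish, this law is a point mass given by $n$ linear functionals of $v$, and injectivity fails.

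**Example 5.3 (a three-dimensional system).** The last example of [3] has

$$\alpha=(8,9,10),\qquad\sigma=(\tfrac12,\tfrac14,\tfrac13),\qquad f(t,x)=\frac1{12}\cdot\frac{1+x^3}{3+\sin t+x^3}.$$

Condition (N) holds. Any function satisfying (H) that produces the same law at time zero, whatever its period or gain, therefore equals $f$ for almost every $t$. By Corollary 4.4, the laws of the random periodic solution at different phases of one period are all different.

**Example 5.4 (failure for one species).** Let $n=1$, $\alpha=\alpha_1$, $D=\sigma_1^2/2$ and $f_*(x)=V(2+x)/(1+x)$ with $V>0$. The stationary density $p_*$ for the autonomous feedback $f_*$ solves

$$D(x^2p_*)'=(f_*-\alpha x)p_*.$$

Put $\chi=x^2/(1+x)^4$ and $\chi_1=(\chi p_*)'/p_*$. The function $\chi_1$ is rational, has no pole on $[0,\infty)$, and is $O(x^{-3})$ at infinity. For small $\varepsilon>0$ define

$$p(t,x)=p_*(x)\big(1+\varepsilon\chi_1(x)\sin t\big),\qquad f(t,x)=f_*(x)+\varepsilon\,\frac{Dx^2\chi_1'(x)\sin t-\chi(x)\cos t}{1+\varepsilon\chi_1(x)\sin t}.$$

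Each $p(t,\cdot)$ is a probability density, and a direct calculation gives

$$D\,\partial_x(x^2p)-(f-\alpha x)p=\varepsilon\chi p_*\cos t.$$

The $x$-derivative of the right side is $\partial_tp$. So $p$ solves the Fokker–Planck equation for $f$, and it vanishes to infinite order at zero. Pairing with the backward equation shows that $p(t,\cdot)$ is the law of the solution started from $p_*$.

Hence $p_*\,dx$ is a snapshot of both $f_*$ and $f$, although $f\ne f_*$. For small $\varepsilon$, both functions satisfy (H) and (H₁) and are decreasing in $x$. Their gains can be made arbitrarily small by choosing $V$, and then $\varepsilon$, small. The condition $n\ge2$ in Theorem 4.3(II) is therefore sharp.

**Remark 5.5.** We do not settle the case of a time-dependent leading term when $n=2$ or $\sigma_1=\sigma_2$. For equal intensities the exponent $\beta$ in Case I is zero, and Lemma 4.1 does not apply. Theorem 4.3 is a uniqueness statement and gives no error bound for reconstruction from a finite sample.
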